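# Approximating the Trace of the Laplacian Pseudo-inverse in $\widetilde O(m+\sqrt m/\epsilon)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny's constant and the Kirchhoff index are traces of Laplacian pseudo-inverses, and the electrical closeness centrality of a node is determined by the trace of an inverse Laplacian submatrix. Liao, Li, Dai, Chen and Wang approximate Kemeny's constant to additive error $\epsilon$ from $O(m^2\Delta_G^2/\epsilon^2)$ spanning trees, on unweighted graphs with $m$ edges and diameter $\Delta_G$. Hutch++ with a fast Laplacian solver reaches relative error $\epsilon$ in $\widetilde O(m/\epsilon)$ time. We give a randomized algorithm that reaches relative error $\epsilon$ for each of the three quantities in $\widetilde O(m+\sqrt m/\epsilon)$ arithmetic operations. It works on every connected undirected graph with weights in $[1/W,W]$, and $\widetilde O$ hides factors polylogarithmic in $m$, $W$ and $1/\epsilon$. In particular, relative error $m^{-1/2}$ is reached in nearly linear time. The algorithm shrinks the graph using random spanning trees and cancels most of the resulting change in the trace with a control variate of mean exactly zero.

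## 1 Introduction

Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges, Laplacian $L$ and normalized Laplacian $\mathcal L$. Kemeny's constant (KC) is $\kappa(G)=Tr(\mathcal L^\dagger)$. The trace $Tr(L^\dagger)$ is the Kirchhoff index up to a factor $n$, and it also enters the electrical closeness centrality (ECC) of every node.

Liao et al. [1] express both pseudo-inverses through $L_v^{-1}$, where $L_v$ is $L$ without the row and column of a landmark node $v$. They then estimate $L_v^{-1}$ by sampling. Their theorem for KC states that, on an unweighted graph, $8m^2\Delta_G^2\log(2/p_f)/\epsilon^2$ spanning trees give additive error $\epsilon$ with probability $1-p_f$. Each tree costs $\Omega(n)$ time.

Later work gives relative error $\epsilon$ from $O(\Delta_G^2\bar d^2/\epsilon^2)$ trees, where $\bar d$ is the average degree [5]. For general graphs, Hutch++ [3] with a fast solver takes $\widetilde O(m/\epsilon)$ time. Its $O(1/\epsilon)$ matrix-vector products are nearly optimal for a general positive semidefinite matrix, so an improvement has to use the graph.

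This paper reduces the time to $\widetilde O(m+\sqrt m/\epsilon)$ for weights in $[1/W,W]$, with no assumption on diameter, expansion or hitting times. Up to logarithmic factors, this is faster than Hutch++ by a factor $\min\{1/\epsilon,\sqrt m\}$. For the additive guarantee of [1], the total time becomes $\widetilde O(m+m^{3/2}\Delta_G/\epsilon)$. Up to logarithmic factors, that is less than the number of trees required there.

**New theoretical results.** It is known that random deletions and contractions can preserve $L^\dagger$ in expectation [6, 7, 8]. We show that, for a batch of weakly correlated edges, the change in the trace is predicted to high accuracy by one number per edge, and that subtracting the prediction adds no bias (Lemma 3.1). We also construct coordinates in which the potential of an average edge has small $\ell_1$ norm, on every graph (Lemma 3.3). Hashing into $k$ buckets then estimates these numbers with error proportional to $1/k$ rather than $1/\sqrt k$.

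**A new algorithm.** With time budget $t$, a phase on a graph with $M$ edges runs $k\approx t/M$ rounds and removes a $1/\mathrm{polylog}$ fraction of the edges. The estimates are kept up to date at an amortized cost of polylogarithmically many solves per round. The phase contributes relative error $\widetilde O(1/(k\sqrt M))=\widetilde O(\sqrt M/t)$, so later phases are more accurate than earlier ones (Theorems 4.2 and 5.1).

The results are theoretical, and we report no experiments. They concern traces and the ECC of prescribed nodes. We do not improve the cost of approximating the whole diagonal of $L^\dagger$.

## 2 Preliminaries

A *network* $H$ is a connected undirected multigraph on a node set $V$, with loops allowed. It has edge weights $w_e>0$, a landmark $v$, and node masses $\mu_u\ge0$. Let $\mathbf 1_u$ be the indicator vector of $u$. For an edge $e=(x,y)$ put $b_e=\sqrt{w_e}(\mathbf 1_x-\mathbf 1_y)$, so that $L=\sum_e b_eb_e^T$.

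For a node set $S\ni v$, let $\Gamma^S$ be the inverse of $L$ with the rows and columns of $S$ removed, padded with zeros. Thus $\Gamma=\Gamma^{\{v\}}$ is the padded $L_v^{-1}$. The resistance distance is $r(u,u')=\Gamma_{uu}+\Gamma_{u'u'}-2\Gamma_{uu'}$. Our central quantity is the weighted trace
$$\Phi(H)=\sum_u\mu_u\Gamma_{uu}=\sum_u\mu_u\,r(u,v).$$
The *potential* of an edge is $\phi_e=\Gamma b_e$, and the *transfer current matrix* is $\Pi_{ef}=b_e^T\Gamma b_f$. We write $\langle x,y\rangle_\mu=\sum_u\mu_ux(u)y(u)$ and $\|x\|_\mu^2=\langle x,x\rangle_\mu$. Since $\Gamma L\Gamma=\Gamma$,
$$\sum_e\|\phi_e\|_\mu^2=\Phi(H).\tag{1}$$
Contracting an edge removes it, merges its endpoints and adds their masses. We keep indexing vectors and matrices by the old nodes, giving merged nodes identical entries of $\Gamma$.

The symbols $n,m,W$ always refer to the input, whose weights and nonzero masses lie in $[1/W,W]$. Time means arithmetic operations. "Polylogarithmic" and $\widetilde O$ refer to powers of $\log(2mW/\epsilon)$. "With high probability" means with failure probability $(2mW/\epsilon)^{-C}$, for any desired constant $C$.

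**Electrical closeness centrality (ECC).** For a node $u$,
$$\mathbf c(u)=\frac{n-1}{\sum_{u'}r(u,u')}=\frac{n-1}{Tr(L^\dagger)+n(L^\dagger)_{uu}}.$$

**Kemeny's constant (KC).** For masses of total $\mu(V)>0$ define
$$\kappa_\mu=\frac1{2\mu(V)}\sum_{u,u'}\mu_u\mu_{u'}r(u,u')=\Phi-\frac{\mu^T\Gamma\mu}{\mu(V)}.\tag{2}$$
If $\mu$ is the weighted degree vector, then $\kappa_\mu=\kappa(G)$ by the commute time identity, and (2) is the landmark formula of [1]. If $\mu$ is the all-one vector, then $\kappa_\mu=Tr(L^\dagger)$.

**Known tools.** Let $H$ have $M\le m$ edges.

- **(F1) Solver [12].** With high probability, $\Gamma^Sb$ can be computed to relative error $\delta$ in the energy norm in $\widetilde O(M\log(1/\delta))$ time.
- **(F2) Tree sampling [13].** A spanning tree $T$ with probability proportional to $\prod_{e\in T}w_e$ can be sampled, up to total variation distance $\delta$, in $O(M\log M\log(M/\delta))$ time.
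- **(F3) Transfer currents [14].** For this tree and every edge set $A$, $\Pr[A\subseteq T]=\det\Pi_{AA}$.
- **(F4) Localization [11, Theorem 1.5].** The entrywise absolute value of $\Pi$ has spectral norm at most an integer $\lambda=O(\log^2(2m))$. Hence $\sum_{e,f}|\Pi_{ef}|\le\lambda M$. This covers multigraphs, because removing loops and merging parallel edges leave that norm unchanged.
- **(F5) $\ell_1$ sketches [15].** From $\widetilde O(1)$ products of a matrix with Cauchy random vectors, one obtains with high probability an overestimate of each row's $\ell_1$ norm, within a factor $3/2$. We use only the factor $2$.

We treat linear solves as exact until the last step of the proof of Theorem 4.2.

## 3 New theoretical results

### 3.1 Updating $L_v^{-1}$ with a spanning tree

Let $0\le\rho\le1/6$. A *$\rho$-batch* is an edge set $F$ such that
$$\sum_{f\in F\setminus\{e\}}|\Pi_{ef}|\le\rho\qquad\text{for all }e\in F.$$
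Each edge of the batch is labelled *light*, which requires $\Pi_{ee}\le2/3$, or *heavy*, which requires $\Pi_{ee}\ge1/3$. It has two possible outcomes:

| Label | Outcome $\theta_e^+$ | Outcome $\theta_e^-$ |
|---|---|---|
| light | $1$: double the weight | $-1$: delete the edge |
| heavy | $0$: contract the edge | $-2$: halve the weight |

To *update* $F$, draw a tree $T$ as in (F2). Then, independently for each $e\in F$, set $\theta_e=\theta_e^+$ with probability $(\mathbb 1[e\in T]+\theta_e^+)/2$, and $\theta_e=\theta_e^-$ otherwise. Applying these outcomes gives a network $H'$, with matrix $\Gamma'$. This is the split-and-condition step of Li and Schild [6], written without splitting edges. Put
$$K=\Pi_{FF}+\mathrm{diag}(\theta),\qquad N=K^{-1},\qquad\langle N,X\rangle=\sum_{e,f\in F}N_{ef}X_{ef}.$$

**Lemma 3.1.** *An update of a $\rho$-batch has the following properties.*

*(a) $H'$ is connected, and each edge of $F$ is removed with probability at least $1/6$. Every row and column of $N$ has $\ell_1$ norm at most $6$, and*
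$$\Gamma'=\Gamma-\sum_{e,f\in F}N_{ef}\phi_e\phi_f^T.\tag{3}$$

*(b) Let $X\in\mathbb R^{F\times F}$ be fixed before the update. If its diagonal entries are at most $\beta$ and all its entries are at most $\gamma$ in absolute value, then*
$$\mathbb E\langle N,X\rangle=0,\qquad\mathbb E\langle N,X\rangle^2\le36|F|(\beta+18\rho\gamma)^2.$$

*Proof.* (a) No edge of $T$ is deleted, so $H'$ is connected. A light edge is deleted with probability $(1-\Pi_{ee})/2$, and a heavy edge is contracted with probability $\Pi_{ee}/2$. Both are at least $1/6$.

In all four cases $|K_{ee}|\ge1/3$, while the off-diagonal absolute row sums of $K$ are at most $1/6$. By diagonal dominance, every principal submatrix of $K$ is invertible, and the rows and columns of its inverse have $\ell_1$ norm at most $6$.

Without contractions, the new Laplacian is $L+\sum_{e\in F}\theta_e^{-1}b_eb_e^T$, and (3) is the Woodbury identity. A contraction is the limit $\theta_e\downarrow0$. The formula passes to this limit because $K$ is invertible.

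(b) Number the edges of $F$ as $1,\dots,|F|$. Let $K_i$ be the leading $i\times i$ block of $K$. Let $N_i$ be $K_i^{-1}$ padded with zeros, with $N_0=0$.

Given $T$, an outcome $\theta_e$ has probability $|\mathbb 1[e\in T]+\theta_e|/2$. The expression inside the absolute value is nonnegative for $\theta_e^+$ and nonpositive for $\theta_e^-$, whatever $T$ is. Expanding the product and using (F3), the probability of given outcomes $\theta_1,\dots,\theta_i$ is
$$2^{-i}\Big|\mathbb E\prod_{j\le i}(\mathbb 1[j\in T]+\theta_j)\Big|=2^{-i}|\det K_i|.\tag{4}$$

Let $\pi_i$ have entries $\Pi_{ji}$ for $j<i$ and zeros elsewhere. Put
$$\sigma_i=\Pi_{ii}-\pi_i^TN_{i-1}\pi_i,\qquad y_i=\mathbf 1_i-N_{i-1}\pi_i.$$
Both depend only on $\theta_1,\dots,\theta_{i-1}$. Block inversion gives
$$\det K_i=(\sigma_i+\theta_i)\det K_{i-1},\qquad N_i-N_{i-1}=\frac{y_iy_i^T}{\sigma_i+\theta_i}.$$
Since $|\sigma_i-\Pi_{ii}|\le6\rho^2\le1/6$, we have $\sigma_i+\theta_i^+\ge1/6$ and $\sigma_i+\theta_i^-\le-1/6$. By (4), the conditional probability of $\theta_i$ given the earlier outcomes is $|\sigma_i+\theta_i|/2$. So $1/(\sigma_i+\theta_i)$ has conditional mean $\frac12-\frac12=0$, and its absolute value is at most $6$.

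Therefore $\langle N_i,X\rangle$ is a martingale starting at zero. Since $\|y_i-\mathbf 1_i\|_1\le6\rho\le1$,
$$|y_i^TXy_i|\le\beta+12\rho\gamma+36\rho^2\gamma\le\beta+18\rho\gamma.$$
Martingale increments are orthogonal, which gives the second moment bound. ∎

By (3),
$$\Phi(H)-\Phi(H')=\sum_{e,f\in F}N_{ef}\langle\phi_e,\phi_f\rangle_\mu,\tag{5}$$
so $\mathbb E\Phi(H')=\Phi(H)$. Suppose that we have estimates $\hat c_e$ of $\|\phi_e\|_\mu^2$. Then $\hat c^TN\vec1$ has mean zero however biased the estimates are. When they are accurate and $\rho$ is small, it cancels most of (5). The next two subsections produce such estimates.

### 3.2 Coordinates from absorbed walks

Give each node $u\ne v$ an independent exponential clock $\xi_u$ of rate $\mu_u$, with $\xi_u=\infty$ if $\mu_u=0$. For $q>0$ and $S\ni v$ define
$$S(q)=\{v\}\cup\{u:\xi_u\le q\},\qquad Y(S)=\sum_u\mu_u\sum_e|b_e^T\Gamma^S\mathbf 1_u|.$$
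The next proof uses a level-set argument of the kind used in [11].

**Lemma 3.2.** *Let $H$ have $M$ edges, and let $p=\lceil\log_2(2+q\mu(V))\rceil$. Then*
$$\mathbb E\,Y(S(q))\le3\sqrt{pM\Phi(H)/q}.$$

*Proof.* Fix $S$. For $u\notin S$ put $g_u=\Gamma^S\mathbf 1_u$, $r_u=g_u(u)$ and $\psi_u=g_u/r_u$. Then $\psi_u(x)$ is the probability that the random walk from $x$ hits $u$ before $S$. Rayleigh monotonicity gives $r_u\le\Gamma_{uu}$. For $u\in S$ put $\psi_u=0$. Let $\bar\psi_u(e)$ be the larger value of $\psi_u$ at the endpoints of $e$.

Let $u\notin S$ and $0<a\le1$. The vector $z=\min(\psi_u,a)$ vanishes on $S$, so
$$\sum_e(b_e^Tz)(b_e^Tg_u)=z^TLg_u=z(u)=a.$$
Every term is nonnegative, since $z$ is a nondecreasing function of $g_u$. If $\bar\psi_u(e)\le a$, the term equals $(b_e^Tg_u)^2/r_u$. Hence
$$\sum_{e:\bar\psi_u(e)\le a}(b_e^Tg_u)^2\le ar_u.$$
Apply this to the $p$ classes $\bar\psi_u(e)\in(2^{-j-1},2^{-j}]$ with $0\le j<p$, and to the class $\bar\psi_u(e)\le2^{-p}$. We obtain
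$$\sum_e\frac{(b_e^Tg_u)^2}{\bar\psi_u(e)+2^{-p}}\le(2p+1)r_u.$$
Cauchy–Schwarz over the pairs $(u,e)$ now gives
$$Y(S)^2\le(2p+1)\,\Phi(H)\sum_e\sum_u\mu_u\big(\bar\psi_u(e)+2^{-p}\big).\tag{6}$$

Now take $S=S(q)$. Fix a walk from a node $x$ up to its first visit to $v$. List its distinct nodes other than $v$ as $u_1,u_2,\dots$, in order of first visit, and put $s_i=\mu_{u_1}+\dots+\mu_{u_i}$. The walk hits $u_i$ before $S$ exactly when none of $u_1,\dots,u_i$ lies in $S$. This has probability $e^{-qs_i}$. Moreover,
$$\sum_i\mu_{u_i}e^{-qs_i}\le\int_0^\infty e^{-qs}\,ds=1/q.$$
Averaging over the walk gives $\mathbb E\sum_u\mu_u\psi_u(x)\le1/q$. So the double sum in (6) has expectation at most $M(2/q+2^{-p}\mu(V))\le3M/q$. The claim follows from Jensen's inequality and $2p+1\le3p$. ∎

**Lemma 3.3.** *Let $H$ have $M\le m$ edges, at most $n$ nodes, nonzero masses at least $1/W$, total mass at most $nW$, and $\Phi(H)>0$. In $\widetilde O(M)$ time one can draw implicit matrices $P,Q$ with $\widetilde O(M)$ rows, whose transposes can be applied in $\widetilde O(M)$ time. Writing $\|x\|_*=\|Px\|_1+\|Qx\|_1$, they satisfy:*

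*(a) $\langle Px,Qx\rangle=\|x\|_\mu^2$ for every $x$ with $x(v)=0$. In particular, $\|x\|_\mu\le\|x\|_*$.*

*(b) $\mathbb E\sum_e\|\phi_e\|_*\le\chi\sqrt{M\Phi(H)}$, where $\chi=O(\log^{3/2}(2nW))$.*

*Proof.* Put $q_j=2^{-j}W\ln(4n)$. Let $J=O(\log(2nW))$ be the least index with $q_J\mu(V)\le1/4$. By a union bound, with probability at least $1/2$ all finite clocks lie in $(q_J,q_0]$. Draw the clocks conditioned on this event, by truncating each one independently. Put $S_j=S(q_j)$. Then $S_0$ contains every node of positive mass, and $S_J=\{v\}$.

Let $R_j=\Gamma^{S_j}L$. The vector $(I-R_j)x$ is the harmonic extension of $x$ from $S_j$. Thus $I-R_j$ is row-stochastic, and its columns outside $S_j$ vanish. Let $I_j$ be the coordinate projection onto $S_j$. Form $P$ and $Q$ by stacking, for $0\le j<J$, the blocks
$$P_j=q_j^{-1/2}I_jR_{j+1},\qquad Q_j=q_j^{1/2}(I-R_j)^T\mathrm{diag}(\mu)(R_{j+1}+R_j).$$
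Applying $P^T$ or $Q^T$ takes $O(J)$ solves.

(a) Since $S_{j+1}\subseteq S_j$, we have $(I-R_j)(I-R_{j+1})=I-R_{j+1}$. Therefore
$$R_{j+1}-R_j=(I-R_j)R_{j+1}=(I-R_j)I_jR_{j+1},$$
and so
$$\langle P_jx,Q_jx\rangle=\langle(R_{j+1}-R_j)x,(R_{j+1}+R_j)x\rangle_\mu=\|R_{j+1}x\|_\mu^2-\|R_jx\|_\mu^2.$$
The sum over $j$ telescopes to $\|x\|_\mu^2$, because $R_Jx=x$ and $\|R_0x\|_\mu=0$.

(b) The conditioning at most doubles the expectation of a nonnegative variable, so we may work with unconditioned clocks. The vector $L\phi_e$ agrees with $b_e$ away from $v$, so $R_j\phi_e=\Gamma^{S_j}b_e$. As $(I-R_j)^T$ does not increase $\ell_1$ norms,
$$\sum_e\|Q_j\phi_e\|_1\le q_j^{1/2}\big(Y(S_{j+1})+Y(S_j)\big).$$
Also,
$$\sum_e\|P_j\phi_e\|_1=q_j^{-1/2}\sum_{u\in S_j\setminus S_{j+1}}\sum_e|b_e^T\Gamma^{S_{j+1}}\mathbf 1_u|.$$
Given $S_{j+1}$, a node $u\notin S_{j+1}$ lies in $S_j$ with probability at most $(q_j-q_{j+1})\mu_u\le q_j\mu_u$. So the last expression has expectation at most $q_j^{1/2}\,\mathbb EY(S_{j+1})$. By Lemma 3.2, each level contributes $O(\sqrt{M\Phi(H)\log(2nW)})$. Summing over the $J$ levels proves (b). ∎

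### 3.3 Sketching changes of the potentials

We use the Count-Min inner product estimator [16]. Dwaraknath et al. [10] likewise hash an asymmetric $\ell_1$ factorization, to estimate resistances on expanders.

**Lemma 3.4.** *Fix $H,P,Q$ as in Lemma 3.3 and an integer $h\ge1$. Let $\Gamma',\Gamma''$ belong to networks obtained from $H$ by reweighting, deleting and contracting edges. We also allow $\Gamma''=0$. In $\widetilde O(hM)$ time one can compute numbers $a_e,\eta_e$ for all edges of $H$ such that, with high probability,*
$$\Big|a_e-\big(\|\Gamma'b_e\|_\mu^2-\|\Gamma''b_e\|_\mu^2\big)\Big|\le\eta_e\le\frac8h\,\|(\Gamma'-\Gamma'')b_e\|_*\,\|(\Gamma'+\Gamma'')b_e\|_*.$$

*Proof.* Put $x=(\Gamma'-\Gamma'')b_e$ and $y=(\Gamma'+\Gamma'')b_e$. By polarizing Lemma 3.3(a), the quantity to be estimated is
$$\langle x,y\rangle_\mu=\tfrac12\big(\langle Px,Qy\rangle+\langle Py,Qx\rangle\big).$$
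Let $Z$ have $h$ rows, with a single $1$ in each column placed in an independent uniform row. Two distinct coordinates collide with probability $1/h$. Hence, for any vectors $z,z'$,
$$\mathbb E|\langle Zz,Zz'\rangle-\langle z,z'\rangle|\le\|z\|_1\|z'\|_1/h.$$
Replacing $P,Q$ by $ZP,ZQ$ therefore causes expected error at most $\|x\|_*\|y\|_*/(2h)$. By Markov's inequality, the error is at most $2\|x\|_*\|y\|_*/h$ with probability at least $3/4$.

Let $a_e$ be the median of $\widetilde O(1)$ independent repetitions. Let $\eta_e$ be $2/h$ times the product of the overestimates of $\|x\|_*$ and $\|y\|_*$ from (F5).

For each $Z$, apply $\Gamma'$ and $\Gamma''$ to the $2h$ columns of $P^TZ^T$ and $Q^TZ^T$. This takes $\widetilde O(hM)$ time, after which each edge's estimate takes $O(h)$ time. ∎

## 4 An algorithm for weighted traces

### 4.1 Existing solutions

The table lists bounds for approximating KC to relative error $\epsilon$.

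| Method | Cost |
|---|---|
| Hutchinson's estimator with a solver [2] | $\widetilde O(m/\epsilon^2)$ |
| 2-forest sampling, unweighted graphs [5] | $O(\Delta_G^2\bar d^2/\epsilon^2)$ trees |
| Hutch++ with a solver [3, 4] | $\widetilde O(m/\epsilon)$ |
| Sampling node pairs, with resistances from [6] | $m^{1+o(1)}+\widetilde O(\epsilon^{-4})$ |
| This paper | $\widetilde O(m+\sqrt m/\epsilon)$ |

The fourth row is not stated in [6]. It follows by importance sampling $O(\epsilon^{-2})$ terms of $\Phi$ and evaluating them with Corollary 1.5 of that paper. Since $\sqrt m/\epsilon\le m+\epsilon^{-2}$, our bound improves this row as well.

### 4.2 A graph shrinking algorithm

**Algorithm details.** Put
$$\ell=\lceil\log_2(2m)\rceil,\qquad\Lambda=5000\lambda\ell,\qquad\nu=\lceil24\Lambda\ln(100m)\rceil.$$
The algorithm has a budget $t\ge2m$, chosen in the proof of Theorem 4.2. Within a phase, an edge is *live* until it has belonged to a batch. The selection of batches by localization and $\ell_1$ sketches follows [6, 9].

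**Algorithm 1.** Start with $H=G$ and $\mathit{sum}=0$. Let $M$ be the number of edges of $H$ at the start of a phase. While $M^2\ge2\Lambda t$ and some node other than the landmark has positive mass, run the following phase. Abort if more than $\nu$ phases are needed.

*Setup.* Let $k$ be the power of two in $[t/M,2t/M)$, and put $s=\lfloor M/(\Lambda k)\rfloor$. Draw $P,Q$ by Lemma 3.3, and put $H_0=H$.

*Rounds $i=0,\dots,k-1$.* Write $\Gamma_i$ and $\Pi$ for the matrices of $H_i$, and put $\phi_e^i=\Gamma_ib_e$ for live edges $e$.

1. If $i=0$, apply Lemma 3.4 to $(\Gamma_0,0)$ with $h=k$, and set $\hat c^0_e=a_e$ and $\eta_e^0=\eta_e$. Otherwise, let $h$ be the largest power of two dividing $i$. Apply the lemma to $(\Gamma_i,\Gamma_{i-h})$, and set $\hat c_e^i=\hat c_e^{i-h}+a_e$ and $\eta_e^i=\eta_e^{i-h}+\eta_e$.
2. Give each live edge three scores: $\eta_e^i$, and overestimates within a factor $2$ of $\|\phi_e^i\|_*$ and of $\sum_{f\text{ live}}|\Pi_{ef}|$. For each score, mark the $\lceil M/10\rceil$ live edges where it is largest. The unmarked live edges are this round's *candidates*.
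3. Choose a uniformly random set $F_0$ of $s$ candidates. For $e\in F_0$, overestimate $o_e=\sum_{f\in F_0\setminus\{e\}}|\Pi_{ef}|$ within a factor $2\ell$. Let $F$ consist of the edges whose estimate is at most $1/(6k)$.
4. Label $e\in F$ light if $(\Pi_{FF}\vec1)_e\le1/2$, and heavy otherwise. Update $F$ as in Section 3.1 to obtain $H_{i+1}$. Add $(\hat c^i_F)^TN\vec1$ to $\mathit{sum}$.

The phase ends by setting $H=H_k$. After the last phase, return $\mathit{sum}+\Phi(H)$. Here $\Phi(H)=0$ if all mass is at the landmark, and otherwise it is computed with one solve per node.

Step 2 uses (F5). For step 3, assign distinct $\ell$-bit strings to the edges of $F_0$. For each bit, use (F5) to estimate the sum of $|\Pi_{ef}|$ over those $f$ that differ from $e$ in that bit, and add the results. Every $f\ne e$ is counted between $1$ and $\ell$ times.

The loop condition and $t\ge2m$ imply
$$k\ge2,\qquad M\ge\Lambda k,\qquad1+\log_2k\le\ell,\qquad\frac M{2\Lambda k}\le s\le\frac M{\Lambda k}.$$
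There are at least $M-ks-3\lceil M/10\rceil\ge M/2$ candidates in each round. The set $F$ is a $\rho$-batch with $\rho=1/(6k)\le1/12$. Its labels are valid because $|(\Pi_{FF}\vec1)_e-\Pi_{ee}|\le\rho$.

**Algorithm analysis.** We analyze an *ideal run*. In it, trees are sampled exactly, and an estimate that violates its guarantee is replaced by the exact value, with error bar zero. The actual run can be coupled to agree with it with probability at least $0.99$.

Define the error of round $i$ by
$$D_i=\Phi(H_i)-\Phi(H_{i+1})-(\hat c^i_F)^TN\vec1.$$
By telescoping, $\Phi(G)$ minus the output is the sum of these errors over all rounds of all phases.

**Lemma 4.1.** *Consider a phase of the ideal run, and put $\alpha=\frac1M\sum_e\|\phi_e^0\|_*$. Conditional on everything before round $i$, including $P$ and $Q$,*
$$\mathbb ED_i=0,\qquad\mathbb ED_i^2=O(s\ell^4\alpha^4/k^2),$$
*and the round removes at least $s/12$ edges in expectation.*

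*Proof.* Let $E_i$ be the set of live edges at the start of round $i$. These sets are decreasing.

*The potentials change slowly.* We prove by induction that
$$\sum_{e\in E_i}\|\phi_e^i\|_*\le(1+i/k)M\alpha,\qquad\sum_{e\in E_{i+1}}\|\phi_e^{i+1}-\phi_e^i\|_*\le M\alpha/k.\tag{7}$$
The first inequality holds for $i=0$. Suppose it holds for $i$. A candidate's score is at most $10/M$ times the sum of that score over the live edges. Using (F4) for $H_i$, every candidate therefore satisfies
$$\|\phi_e^i\|_*\le40\alpha,\qquad\sum_{f\in E_i}|\Pi_{ef}|\le20\lambda.\tag{8}$$
By (3), each $g\in E_{i+1}$ has
$$\phi_g^{i+1}-\phi_g^i=-\sum_{e,f\in F}N_{ef}\Pi_{fg}\phi_e^i.$$
By (8) and Lemma 3.1(a), the sum of the norms of these vectors is at most
$$s\cdot40\alpha\cdot6\cdot20\lambda\le M\alpha/k.$$
This proves the second inequality for $i$. The triangle inequality then gives the first for $i+1$.

*The error bars are small.* By construction, $|\hat c_e^i-\|\phi_e^i\|_\mu^2|\le\eta_e^i$. Each passage from $i$ to $i-h$ clears one binary digit, so $\eta_e^i$ is a sum of at most $\ell$ error bars from Lemma 3.4.

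Consider one that compares rounds $j\le i$ and $j-h$. By (7),
$$\sum_{e\in E_i}\|\phi_e^j-\phi_e^{j-h}\|_*\le hM\alpha/k,\qquad\sum_{e\in E_i}\|\phi_e^j+\phi_e^{j-h}\|_*\le4M\alpha.$$
By Cauchy–Schwarz, the square roots of these error bars sum over $E_i$ to at most
$$\sqrt{\frac8h\cdot\frac{hM\alpha}k\cdot4M\alpha}\le\frac{6M\alpha}{\sqrt k}.$$
The initial error bars, for which $h=k$, obey the same bound. Thus $\sum_{e\in E_i}\sqrt{\eta_e^i}\le6\ell M\alpha/\sqrt k$. Every candidate therefore has
$$\eta_e^i\le\beta:=3600\,\ell^2\alpha^2/k.$$

*The error of the round.* By (5), $D_i=\langle N,X\rangle$, where
$$X_{ef}=\langle\phi_e^i,\phi_f^i\rangle_\mu-\hat c_e^i.$$
This matrix is determined before the tree is drawn. Its diagonal entries are at most $\beta$ in absolute value. By (8) and Lemma 3.3(a), all its entries are at most $\gamma=3200\alpha^2+\beta$ in absolute value. Lemma 3.1(b) with $\rho=1/(6k)$ gives both moment claims.

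*Progress.* Given that a candidate $e$ lies in $F_0$, each other candidate does so with probability at most $2s/M$. By (8),
$$\mathbb E[o_e\mid e\in F_0]\le40\lambda s/M\le1/(125\ell k).$$
By Markov's inequality, $2\ell o_e\le1/(6k)$ with conditional probability at least $1/2$, and then $e\in F$. So $\mathbb E|F|\ge s/2$. Lemma 3.1(a) completes the proof. ∎

**Theorem 4.2.** *Let $G$ be a network with $m$ edges whose weights and nonzero masses lie in $[1/W,W]$, and let $\epsilon,p_f\in(0,1/2)$. A randomized algorithm outputs $\widetilde\Phi$ satisfying*
$$|\widetilde\Phi-\Phi(G)|\le\epsilon\,\Phi(G)$$
*with probability at least $1-p_f$, in time*
$$\widetilde O\big((m+\sqrt m/\epsilon)\log(1/p_f)\big).$$

*Proof.* The case $\Phi(G)=0$ is immediate, so assume $\Phi(G)>0$.

*Termination.* By Lemma 4.1, a phase removes at least $ks/12\ge M/(24\Lambda)$ edges in expectation. Let $M_j$ be the number of edges after $j$ phases if the loop condition still holds, and zero otherwise. Then
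$$\mathbb EM_\nu\le m\big(1-1/(24\Lambda)\big)^\nu\le0.01.$$
So the ideal run aborts with probability at most $0.01$.

*Accuracy.* Call a phase *good* if, after its setup,
$$\Phi(H_0)\le100\,\Phi(G)\qquad\text{and}\qquad\alpha\le100\nu\chi\sqrt{\Phi(H_0)/M}.$$
By (5) and Lemma 3.1(b), the trace of the current network is a nonnegative martingale. By the maximal inequality, the first condition ever fails with probability at most $0.01$. By Lemma 3.3(b), Markov's inequality and a union bound over the phases, so does the second.

Whether a phase is good is determined before its rounds begin. The errors $D_i$ in good phases are therefore martingale differences. Since $ks\le M$ and $k\ge t/M$, one good phase contributes variance
$$O\!\left(\frac{M\ell^4\alpha^4}{k^2}\right)=O\!\left(\frac{(\ell\nu\chi)^4\,\Phi(G)^2}{Mk^2}\right)=O\!\left(\frac{(\ell\nu\chi)^4\,\Phi(G)^2\,m}{t^2}\right).$$
There are at most $\nu$ phases. Choose
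$$t=2m+C\sqrt\nu\,(\ell\nu\chi)^2\sqrt m/\epsilon$$
for a sufficiently large constant $C$. Then $t=\widetilde O(m+\sqrt m/\epsilon)$. By Chebyshev's inequality, the total error of the good phases exceeds $\epsilon\Phi(G)/2$ with probability at most $0.01$. Including the coupling with the ideal run, the error is at most $\epsilon\Phi(G)/2$ with probability at least $0.95$.

*Running time.* The values of $h$ used in a phase sum to $O(k\log k)$. So step 1 costs $\widetilde O(kM)$ per phase.

The other steps cost $\widetilde O(M)$ per round. In particular, a product with $K$ takes one solve. By diagonal dominance, the eigenvalues of $K$ have absolute value in $[1/6,3]$. Hence Richardson iteration on $K^2$ computes $N\vec1=K^{-2}K\vec1$ to accuracy $\delta$ with $O(\log(M/\delta))$ such products.

A phase thus takes $\widetilde O(kM)=\widetilde O(t)$ time, and $\nu$ is polylogarithmic. If the final trace has to be computed, then $M^2<2\Lambda t$, and this takes $\widetilde O(M^2)=\widetilde O(t)$ time.

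*Precision.* An edge is reweighted at most once per phase, so all weights stay in $[2^{-\nu}/W,2^\nu W]$. Every matrix we apply therefore has norm at most $2^{\mathrm{polylog}}$, and with high probability so does every Cauchy vector. At the start of a phase, $\Phi(H_0)\ge2^{-\mathrm{polylog}}$. Also $\alpha\ge\sqrt{\Phi(H_0)}/M$, by (1) and Lemma 3.3(a).

By (F1), at polylogarithmic extra cost we can give every computed number additive error at most $\delta=2^{-\mathrm{polylog}}$, with any desired polylogarithmic exponent. Add this margin to the overestimates and error bars. Their upper bounds are used only in sums compared with multiples of $M\alpha$, $\lambda M$ or $M\alpha/\sqrt k$, and in the comparison with $1/(6k)$. For small enough $\delta$, the gap between $3/2$ and $2$ in (F5) absorbs the margin. The labels in step 4 have a margin of $1/12$.

Lemma 3.1(b) applies to the computed $\hat c^i$, since it holds for every fixed matrix. Errors in evaluating $(\hat c^i_F)^TN\vec1$ and the final trace are only added to the output, and we make their total at most $\epsilon\Phi(G)/2$.

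Finally, return the median of $O(\log(1/p_f))$ independent runs, with an arbitrary value for any aborted run. ∎

## 5 Algorithms for KC and ECC computation

A fixed landmark may make $\Phi$ much larger than $\kappa_\mu$, so that the subtraction in (2) loses accuracy. A random landmark avoids this.

**Theorem 5.1.** *Let $G$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and weights in $[1/W,W]$, and let $\epsilon,p_f\in(0,1/2)$. Each of the following can be done with probability at least $1-p_f$.*

*(a) Approximate $\kappa(G)=Tr(\mathcal L^\dagger)$ and $Tr(L^\dagger)$ to relative error $\epsilon$, in time $\widetilde O((m+\sqrt m/\epsilon)\log(1/p_f))$.*

*(b) For a given nonempty node set $U$, approximate $\mathbf c(u)$ for all $u\in U$ to relative error $\epsilon$, in time $\widetilde O((|U|m+\sqrt m/\epsilon)\log(1/p_f))$.*

*(c) If $G$ is unweighted with diameter $\Delta_G$, approximate $\kappa(G)$ to additive error $\epsilon$, in time $\widetilde O((m+m^{3/2}\Delta_G/\epsilon)\log(1/p_f))$.*

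*Proof.* (a) Let $\mu$ be the degree vector or the all-one vector. Its entries lie in $[1/W,mW]$. Draw the landmark $v$ with probability $\mu_v/\mu(V)$. Then
$$\mathbb E\Phi=\frac1{\mu(V)}\sum_{u,v}\mu_u\mu_v\,r(u,v)=2\kappa_\mu,$$
so $\Phi\le16\kappa_\mu$ with probability at least $7/8$.

Apply Theorem 4.2 with error $\epsilon/32$ and failure probability $1/16$. Subtract $\mu^T\Gamma\mu/\mu(V)$, computed by one high-accuracy solve. By (2), the result is within $\epsilon\kappa_\mu$ of $\kappa_\mu$ with probability at least $3/4$. Take the median of $O(\log(1/p_f))$ repetitions.

(b) Estimate $Tr(L^\dagger)$ to relative error $\epsilon/3$ by (a). For each $u\in U$, compute $(L^\dagger)_{uu}$ to the same relative error with one solve. Both terms in the denominator of $\mathbf c(u)$ are nonnegative, so the quotient has relative error at most $\epsilon$. Repetition and medians reduce the solver's failure probability as required.

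(c) Resistance distance is at most shortest-path distance. So (2) gives $\kappa(G)\le(2m)^2\Delta_G/(4m)=m\Delta_G$. One breadth-first search gives $\Delta'$ with $\Delta_G\le\Delta'\le2\Delta_G$. Apply (a) with error $\epsilon/(m\Delta')$. ∎

**Discussions.** Part (c) is the guarantee of [1], at a lower cost. Part (a) takes nearly linear time whenever $\epsilon\ge m^{-1/2}$. It does not conflict with the lower bound of [3], because Algorithm 1 solves systems in many modified graphs rather than querying one matrix. The polylogarithmic factors are large, and we do not claim that the term $\sqrt m/\epsilon$ is optimal.

## 6 Further related work

**Spanning tree conditioning.** Schild [7] and Li and Schild [6] analyze quadratic forms of $L^\dagger$ as martingales under conditioning on a random spanning tree. Bravo-Hermsdorff and Gunderson [8] combine deletion, contraction and reweighting to preserve $L^\dagger$ in expectation. Liu, Peng and Yang [9] remove weakly correlated edge sets to count spanning trees. Our update and batch selection come from this line of work. The additions here are the control variate, the coordinates of Lemma 3.3, and the maintenance of the estimates across rounds.

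**Variance reduction for traces.** Control variates have been used with random forest estimators of regularized inverse traces [17]. Henke et al. [18] develop multigrid-based multilevel estimators for the Kirchhoff index, and report savings that depend strongly on the graph.

**Diagonals and resistances.** Angriman et al. [19] approximate the whole diagonal of $L^\dagger$ from spanning trees, and [1] builds on their method. Chu et al. [20] estimate the resistances of all edges in $m^{1+o(1)}\epsilon^{-3/2}$ time, and Dwaraknath et al. [10] obtain $\widetilde O(m/\epsilon)$ on expanders. Li and Yang [21] use resistance estimates with small aggregate error to count spanning trees. Our algorithm also needs only aggregate accuracy, since edges with poor estimates are left out of the batch.

## 7 Conclusion

On connected undirected graphs with weights in $[1/W,W]$, Kemeny's constant, the Kirchhoff index and the electrical closeness centrality of a given node can be approximated to relative error $\epsilon$ in $\widetilde O(m+\sqrt m/\epsilon)$ time. The saving comes from spending a fixed budget on ever smaller graphs, while cancelling most of the error that shrinking introduces. It remains open whether $\sqrt m$ can be replaced by $\sqrt n$, and whether the exponent of $1/\epsilon$ can be lowered.
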